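# Clipping Debt: Sharp Convergence Thresholds for Per-Tensor Adaptive Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping is a standard safeguard in language model pretraining. With exact gradients and a fixed threshold, it preserves the convergence rate of gradient descent. AdaGC instead clips each tensor at $\lambda$ times a moving average, with decay $\beta$, of that tensor's own clipped gradient norms. We ask how many tensors this rule can support. The answer is governed by one explicit number $\Lambda(\lambda,\beta)<\lambda$. With $K$ tensors, exact gradients and the standard step size, the worst-case time to reach an $\epsilon$-stationary point is $\Theta(\epsilon^{-2})$ if $K<\Lambda$, $\Theta(\epsilon^{-4})$ if $K=\Lambda$, $\exp\Theta(\epsilon^{-2})$ if $\Lambda<K\le\Lambda+1$, and infinite if $K>\Lambda+1$. Under the published defaults, two tensors can take exponential time and three can fail to converge. The failure occurs from open sets of initial states, and it also occurs with Adam. For $K>\Lambda$, linear convergence is lost even at condition numbers arbitrarily close to one. Finally, a floor $e^{-t^p}$ on the moving average restores convergence for every $K$ if and only if $p\le 1/2$.

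## 1. Introduction

Loss spikes in large-scale pretraining have prompted a move from fixed clipping thresholds to thresholds learned during training. AdaGC (Wang et al., 2025) makes two design choices. Each tensor has its own exponential moving average (EMA) of gradient norms, and the EMA is fed the norm *after* clipping. An outlier therefore has little influence on future thresholds, however large it is.

The convergence theorem for AdaGC assumes that every clipping coefficient stays above a positive constant. This is an assumption on the trajectory of the algorithm. One might expect it to be unnecessary without noise, since clipping then only shortens the step of each tensor and the loss still decreases.

We show that the outcome depends on a quantity absent from that theorem: the number $K$ of tensors. Define

$$
a=\log\big(\beta+(1-\beta)\lambda\big),\qquad b=\log\frac1\beta,\qquad \Lambda=1+\frac ab. \tag{1}
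$$

Since $a<(1-\beta)(\lambda-1)$ and $b>1-\beta$, we have $1<\Lambda<\lambda$. The defaults $\lambda=1.04$ and $\beta=0.99$ give $\Lambda\approx1.04$.

**Table 1.** Worst-case complexity of gradient descent with AdaGC on smooth functions.

| Number of tensors | Steps to an $\epsilon$-stationary point | When $1<\lambda\le2$ |
|---|---|---|
| $K<\Lambda$ | $\Theta(\epsilon^{-2})$ | $K=1$ |
| $K=\Lambda$ | $\Theta(\epsilon^{-4})$ | does not occur |
| $\Lambda<K\le\Lambda+1$ | $\exp\Theta(\epsilon^{-2})$ | $K=2$ |
| $K>\Lambda+1$ | $\infty$ | $K\ge3$ |

We make four contributions:

- **A complete classification:** We prove matching upper and lower bounds for Table 1, including both boundary cases.
- **Non-convergence without noise:** We give counterexamples for gradient descent and Adam. The one for gradient descent is stable under changes of the initial state.
- **Loss of linear convergence:** Strong convexity guarantees convergence for every $K$, but the worst-case rate is only polynomial when $K>\Lambda$.
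- **A repair with a sharp exponent:** A vanishing floor gives a guarantee independent of $K$, and we determine how fast it may vanish.

## 2. Related Work

**Fixed thresholds:** Global clipping (Pascanu et al., 2013) is well understood. Koloskova et al. (2023) show that, with exact gradients, any fixed threshold preserves the leading term of the rate for nonconvex, convex and strongly convex objectives. Their non-convergence examples, like that of Shulgin and Richtárik (2024) for quantile clipping, come from the bias of clipped noise. Our examples have no noise.

**History-based thresholds:** Wang et al. (2025) state an $O(T^{-1/2})$ bound on the squared gradient norm for Adam with AdaGC, under the assumption above and with horizon-dependent hyperparameters. Our counterexamples violate that assumption, so they do not contradict the statement. Li et al. (2022) analyze relative global clipping for scale-invariant losses, where clipped norms also feed back into a single threshold. AGGC (Li et al., 2026) keeps one EMA per group but feeds it unclipped norms. To our knowledge, the dependence on $K$ found here is new.

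**Block methods and lower bounds:** Table 1 recalls exact block coordinate descent, whose limit points are stationary with two blocks (Grippo and Sciandrone, 2000) but need not be with three (Powell, 1973). The mechanism here is different, since all blocks take a gradient step at every iteration. We borrow chains of smooth switches from Carmon et al. (2020), and the idea of geometrically growing delays from Du et al. (2017). Our potential resembles the workload of a polling system (Takagi, 1986). The induction over blocks in Appendix A.5 is in the spirit of Dye et al. (1991).

## 3. Motivation: From Asymmetric Memory to Clipping Debt

This section is informal. When a tensor has no gradient, its log-threshold falls by $b$ per step. When the gradient returns, the log-threshold rises by at most $a$ per step. Under the defaults, one idle step takes about 25 steps to undo. We call the accumulated deficit the tensor's *debt*.

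If one tensor repays while the others are idle, the total debt changes by $(K-1)b-a=b(K-\Lambda)$ per step. For $K>\Lambda$, an objective that needs its tensors one after another therefore produces geometrically growing delays.

A second mechanism uses one tensor as a *clock*. The clock slides down an ever gentler slope, which costs only a finite decrease in the loss. As it moves, it passes a large gradient around the other $K-1$ tensors. Each holds that gradient for a fraction $1/(K-1)$ of the time. If this fraction is below $1/\Lambda$, all their thresholds collapse while the gradient stays large.

Our upper bounds show that no objective can do worse than these two mechanisms.

## 4. Methodology

### 4.1. Preliminaries

**Notations.** The parameter vector $\theta$ is split into $K$ tensors of arbitrary dimensions, and norms are Euclidean. We write $g_t=\nabla f(\theta_t)$, with $i$-th tensor $g_{t,i}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

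**AdaGC.** Fix $\lambda>1$, $\beta\in(0,1)$ and initial EMAs $\gamma_{0,i}>0$. The rule is

$$
\hat g_{t,i}=\min\Big\{1,\frac{\lambda\gamma_{t,i}}{\|g_{t,i}\|}\Big\}g_{t,i},\qquad
\gamma_{t+1,i}=\beta\gamma_{t,i}+(1-\beta)\|\hat g_{t,i}\|, \tag{2}
$$

with $\hat g_{t,i}=0$ when $g_{t,i}=0$. Time zero is the end of any warm-up. A tensor is *clipped* if $\|g_{t,i}\|>\lambda\gamma_{t,i}$. At every step,

$$
e^{-b}\le\gamma_{t+1,i}/\gamma_{t,i}\le e^a\le\lambda. \tag{3}
$$

The ratio equals $e^{-b}$ when the gradient is zero and $e^a$ when it is clipped.

Gradient descent (GD) with AdaGC sets $\theta_{t+1}=\theta_t-\eta\hat g_t$. Adam with AdaGC feeds $\hat g_t$ to bias-corrected Adam without weight decay. We allow any $\beta_1,\beta_2\in[0,1)$ and any positive stabilizer in its denominator.

**Complexity.** Let $\mathcal T_K(\epsilon)$ be the supremum of the first time at which GD with AdaGC has $\|g_t\|\le\epsilon$. The supremum is over all tensor dimensions, starting points and $L$-smooth $f$ with $f(\theta_0)-\inf f\le\Delta$. Put $N=\Delta/(\eta\epsilon^2)$.

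### 4.2. AdaGC with a Vanishing Floor

For a positive nonincreasing sequence $\varphi_t$ with $\varphi_0\le\min_i\gamma_{0,i}$, replace the EMA update by

$$
\gamma_{t+1,i}=\max\big\{\varphi_{t+1},\ \beta\gamma_{t,i}+(1-\beta)\|\hat g_{t,i}\|\big\}. \tag{4}
$$

This needs no additional per-tensor memory or communication. It also keeps the bound $\gamma_{t+1,i}\le e^a\gamma_{t,i}$ that protects the thresholds from spikes.

## 5. Main Results

### 5.1. Worst-Case Complexity

**Theorem 1.** Fix $K,\lambda,\beta,L,\Delta$, the initial EMAs, and a step size with $1-\beta<\eta L\le1$. As $\epsilon\to0$,

$$
\mathcal T_K(\epsilon)=
\begin{cases}
\Theta(N),&K<\Lambda,\\
\Theta(N^2),&K=\Lambda,\\
e^{\Theta(N)},&\Lambda<K\le\Lambda+1,\\
\infty,&K>\Lambda+1.
\end{cases}
$$

The upper bounds hold for every $0<\eta\le1/L$.

Under the defaults, the theorem covers $0.01/L<\eta\le1/L$. Keeping the usual rate requires $\lambda>K$, which would permit very large spikes in a model with hundreds of tensors.

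### 5.2. Non-Convergence and Optimizer Compatibility

**Theorem 2.** Let $K>\Lambda+1$.

**(a)** Consider GD or Adam with AdaGC and step sizes $\eta(t+1)^{-\alpha}$, where $\eta>0$ and $0\le\alpha<1$. For all $L,\Delta>0$ and all initial EMAs, there is an $L$-smooth $f:\mathbb R^K\to\mathbb R$ with bounded gradient and $f(0)-\inf f\le\Delta$ such that the run from $0$ satisfies
$$\inf_t\|\nabla f(\theta_t)\|>0.$$

**(b)** Let $1-\beta<\eta L\le1$. For every compact set of states $(\theta_0,\gamma_0)\in\mathbb R^K\times(0,\infty)^K$, there is one $L$-smooth $C^\infty$ function, bounded below, on which GD with AdaGC has $\liminf_t\|\nabla f(\theta_t)\|>0$ from every state in the set.

The function in (b) is given explicitly in (13). The failure persists under the warm-up of Wang et al. (2025), as explained after the proof.

### 5.3. Strongly Convex Objectives

**Theorem 3.** Run GD with AdaGC and $0<\eta\le1/L$, and let $E_t=f(\theta_t)-\min f$.

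**(a)** If $f$ is $L$-smooth and strongly convex, then $E_t=O(t^{-p})$ for some $p>0$. If also $K<\Lambda$, then $E_t=O(e^{-ct})$ for some $c>0$.

**(b)** Let $K>\Lambda$ and $\eta L>1-\beta$. For all initial EMAs and all $0<L'<L$, there are an $L$-smooth, $L'$-strongly convex $f:\mathbb R^K\to\mathbb R$ and $c,p>0$ such that the run from $0$ has $E_t\ge c(t+1)^{-p}$ for all $t$.

### 5.4. The Critical Floor

**Theorem 4.** Run GD with the floor (4) and $0<\eta\le1/L$ on an $L$-smooth $f$ with $f(\theta_0)-\inf f\le\Delta$. If $\|g_t\|>\epsilon$ for all $t<T$, then, for every $K$,

$$
\sum_{t<T}\frac1{n_t^2}\le8N,\qquad n_t=1+\Big\lceil\frac1a\log_+\frac{\epsilon}{\varphi_t}\Big\rceil, \tag{5}
$$

where $\log_+=\max\{\log,0\}$. In particular, $\varphi_t=\varphi_0/(t+1)$ gives $T=O(N\log^2N)$, and $\varphi_t=\varphi_0e^{-t^p}$ with $0<p\le1/2$ gives $\inf_t\|g_t\|=0$.

Conversely, if $p>1/2$ and $K>\Lambda+1$, then Theorem 2(a) with $\alpha=0$ remains true under the floor $\varphi_0e^{-t^p}$.

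## 6. Limitations and Future Work

Our lower bounds are worst-case constructions. We report no experiments and do not claim that these failures occur in ordinary pretraining, where minibatch noise can keep thresholds from collapsing. Tensors with long inactive periods, such as rarely selected experts, are the natural place to look for debt.

The lower bounds in the two middle rows of Table 1 use $\eta L>1-\beta$. In Theorem 2, one coordinate tends slowly to infinity. We do not treat weight decay or scale-invariant updates such as Lion's. We also leave open the merely convex case, the best exponents in Theorem 3, and the strongly convex rate at $K=\Lambda$.

## 7. Conclusion

Feeding clipped norms into an EMA limits how fast a threshold can recover, and keeping one EMA per tensor lets the resulting delays compound. The number $\Lambda$ determines exactly when the delays become exponential and when they prevent convergence. A floor of order $1/t$ restores the usual nonconvex rate, up to logarithms, for any number of tensors.

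## Appendix A. Convergence Analysis and Proof

### A.1. Notations and Basic Estimates

Constants $c,C>0$ may change from line to line and never depend on $\epsilon$ or on time. The *force* on a scalar coordinate is minus its partial derivative.

The *work* of step $t$ is
$$w_t=\langle g_t,\hat g_t\rangle=\sum_i\|g_{t,i}\|\|\hat g_{t,i}\|\ge\|\hat g_t\|^2.$$
For GD with $\eta L\le1$, smoothness gives

$$
f(\theta_{t+1})\le f(\theta_t)-\frac\eta2w_t,\qquad \|g_{t+1}-g_t\|\le\|\hat g_t\|. \tag{6}
$$

Directly from (2), for any $v>0$,

$$
\lambda\gamma_{t,i}\ge v\ \text{ and }\ \|g_{t,i}\|\ge v
\quad\Longrightarrow\quad
\|\hat g_{t,i}\|\ge v\ \text{ and }\ \lambda\gamma_{t+1,i}\ge v. \tag{7}
$$

*Rescaling by $u>0$* means writing $f(\theta)=\eta u^2F(\theta/(\eta u))$. The run on $f$ becomes a run on the $\eta L$-smooth function $F$ with step size one. Gradients and EMAs are divided by $u$.

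**Lemma A.1.** Fix $\mu\in(1-\beta,1)$. For a scalar tensor $y$ with EMA $\gamma$ and step size one, put

$$
Z=\log\gamma+\frac{a+b}{a}\log\Big(1+\frac{|y|}{\gamma}\Big)\ \ge\ \log(\gamma+|y|).
$$

There is $C=C(\lambda,\beta,\mu)$ such that the change in $Z$ is at most:

1. $C$ over any single step;
2. $an+C$ over $n$ consecutive clipped steps;
3. $-bn+C$ over $n$ consecutive steps with gradient $\mu y$.

*Proof.* Let $r=|y|/\gamma$. A step moves $y$ by at most $\lambda\gamma$, so the next value of $r$ is at most $(r+\lambda)/\beta$. This proves part 1. After a clipped step it is at most $e^{-a}(r+\lambda)$. Hence $n$ clipped steps give $r_n\le r_0+C$, which proves part 2.

In part 3, $|y|$ never increases. An unclipped step has $r\le\lambda/\mu$ and multiplies $r$ by at most $(1-\mu)/\beta<1$. The clipped steps therefore come first.

Suppose there are $k\ge1$ of them. Then $r_j\le e^{-aj}r_0$ for $j\le k$, and $r_{k-1}>\lambda/\mu$. Thus $e^{-ak}r_0\ge1$ and $1+r_k\le2e^{-ak}r_0$. These steps change $Z$ by at most $ak-(a+b)k+C=-bk+C$.

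Each later step multiplies $\gamma$ by $\beta\big(1+(1-\beta)\mu r/\beta\big)$, while $r$ decreases geometrically from at most $\lambda/\mu$. The later steps change $Z$ by at most $-b(n-k)+C$. ∎

### A.2. Upper Bounds in Theorem 1

Suppose $\|g_t\|>\epsilon$ for all $t<T$, and rescale by $u=\epsilon/(5\sqrt K)$. At each such time, some tensor now has gradient norm at least $5$. By (6), the total work is at most $50KN$.

Define the debts $d_{t,i}=\log_+(1/\gamma_{t,i})$ and $D_t=\sum_id_{t,i}$. For small $\epsilon$ we have $D_0=0$. By (3), a debt rises by at most $b$ per step.

Call a step *quiet* if $w_t<1$. At most $50KN$ steps are not quiet. At a quiet step, a tensor with $\|g_{t,i}\|\ge1$ has $\|\hat g_{t,i}\|<1$. It is therefore clipped, with $\gamma_{t+1,i}\le\lambda\gamma_{t,i}<1$, and its debt falls by exactly $a$. So $D$ changes by at most $b(K-\Lambda)$ at a quiet step, and by at most $Kb$ at any step.

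**The case $K<\Lambda$.** Since $D_T\ge0$, we obtain $T\le50KN\Lambda/(\Lambda-K)$.

**Phases.** For the other two cases, let
$$\pi_t=\sum_j\|\hat g_{t,j}\|\,\mathbf 1\{\|g_{t,j}\|<1\},$$
so that $\|\hat g_t\|\le\pi_t+w_t$. We divide the steps into consecutive phases.

For a phase starting at time $s$, choose a *leader* $i$ with $\|g_{s,i}\|\ge5$. Let $s'\ge s$ be the first time, if any, at which another tensor $i'$ has gradient norm at least $5$. The last step of the phase is the first $t\ge s$ satisfying one of the following:

- (A) $w_s+\dots+w_t\ge1$;
- (B) $n:=t-s'+1\ge1$ and $\pi_{s'}+\dots+\pi_t\ge2-1/n$;
- (C) $t=T-1$.

All steps of the phase except possibly the last are quiet. Before $s'$, the leader has gradient norm at least $5$. If $s'$ lies in the phase, (6) gives $\|g_{s',i}\|\ge4$, and every step $v\ge s'$ of the phase satisfies
$$\|g_v-g_{s'}\|\le\sum_{r=s'}^{v-1}(\pi_r+w_r)<3.$$
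Thus $i$ has gradient norm at least $1$ throughout the phase, and so does $i'$ from $s'$ on. The leader's debt falls by $a$ at each quiet step, so a phase of length $m$ satisfies

$$
m\le1+D_s/a,\qquad 1+D_{s+m}\le C(1+D_s). \tag{8}
$$

Suppose the phase ends by (B) alone. Then all its steps are quiet, and minimality of $t$ gives $\pi_t\ge1/n^2$. Some tensor $j$ with $\|g_{t,j}\|<1$ therefore has $\|\hat g_{t,j}\|\ge1/(Kn^2)$. This tensor is neither $i$ nor $i'$, and its final debt is at most $\log(Kn^2/(1-\beta))$.

Over this phase, the debt of $i$ changes by $-am$, and that of $i'$ by at most $b(m-n)-an$. Each of the remaining $K-3$ debts changes by at most $bm$. Adding these bounds,

$$
D_{s+m}-D_s\le-b(\Lambda+1-K)m-(a+b)n+\log\frac{Kn^2}{1-\beta}. \tag{9}
$$

Choose $n_0$ so that the last two terms sum to at most $-1$ for all $n\ge n_0$. Call a phase *free* if it ends by (B) alone with $n\ge n_0$. Every other phase, except possibly the final one, has work at least $(Kn_0^2)^{-2}$. Hence there are $O(N)$ non-free phases.

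**The case $K\le\Lambda+1$.** By (9), each free phase lowers $D$ by at least one. By (8), it follows that $D\le e^{O(N)}$ at all phase boundaries. So at most $e^{O(N)}$ free phases occur in a row, and every phase has length $e^{O(N)}$. Therefore $T\le e^{O(N)}$.

**The case $K=\Lambda$.** Quiet steps do not raise $D$, so its total increase and total decrease are both $O(N)$. By (8), each non-free phase has length $O(N)$. By (9), the free phases have total length $O(N)$. Therefore $T=O(N^2)$. ∎

### A.3. Lower Bounds in Theorem 1 and Proof of Theorem 3(b)

For the bound $\Omega(N)$, take a function of one coordinate that descends with slope $2\epsilon$ through a height $\Delta/2$ and then flattens quadratically. Each step lowers it by at most $4\eta\epsilon^2$. The last case of Theorem 1 follows from Theorem 2(a).

The remaining bounds share one lemma. Assume $K\ge\Lambda$, so that $K\ge2$ and $\omega:=(K-1)b/a\ge1$. Work with step size one, and fix $\mu\in(1-\beta,\eta L)$.

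Let $z_0,\dots,z_{K-1}$ be scalar tensors. Given lengths $\ell_k=\ell\rho^k$ with $0<\rho\le1$, define shifted coordinates by $z_{k+K}=z_k-\ell_k$. The run starts at $(-R,0,\dots,0)$, where $R\ge0$.

Fix $\vartheta\in(0,0.05]$. The *parking interval* of $z_j$ is $[-\vartheta\ell_{j-K},0]$ for $j\ge K$, and $\{0\}$ for $1\le j<K$. Let $S_k$ be the set of points such that:

- $-\vartheta\ell_k\le z_k<(1-\vartheta)\ell_k$, with the lower bound replaced by $-R$ when $k=0$;
- $z_{k+2},\dots,z_{k+K-1}$ lie in their parking intervals;
- $z_{k+1}$ lies in its parking interval if $z_k\le0.9\ell_k$, and $|z_{k+1}|\le\vartheta\ell_{k+1}$ otherwise.

The coordinates required to lie in parking intervals are called *parked*. On $S_k$ we have $z_j\ge(1-\vartheta)\ell_j$ for all $j<k$, and $z_j\le\vartheta\ell_j$ for all $j>k$.

A function is a *relay of length $M\le\infty$* if there is $\kappa>0$ such that, on each $S_k$ with $k<M$:

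- (R1) the force on $z_k$ lies between $\kappa\ell_k$ and $\min\{2\ell_k,\ell_k-z_k\}$;
- (R2) the force on each parked $z_j$ is $-\mu z_j$.

Let $\sigma_k$ be the first time at which $z_k>0.9\ell_k$, and let $\Gamma$ be the largest initial EMA.

**Lemma A.2.** There is $Q_*=Q_*(K,\lambda,\beta,\mu,\rho,\vartheta,\kappa)$ with the following property. Suppose the run on a relay satisfies $\Gamma\beta^{\sigma_0}\le e^{-Q}\ell_0$, where $Q\ge Q_*$ if $\omega>1$ and $Q\ge Q_*M$ if $\omega=1$. Then it passes through the sets $S_k$, $k<M$, consecutively, and

$$
\sigma_k-\sigma_{k-1}\ge\frac{Q}{4a}\,\omega^{\lfloor(k-1)/(K-1)\rfloor}\qquad(1\le k<M).
$$

*Proof.* Let $t_k$ be the first time at which $z_k\ge(1-\vartheta)\ell_k$, and put $t_{-1}=0$. Stage $k$ runs from $t_{k-1}$ to $t_k$. Write $\gamma$ for the EMA of the coordinate under discussion. For $k\ge1$, let $Q_k$ be the value of $\log\big(\ell_k/(\gamma+|z_k|)\big)$ at time $\sigma_{k-1}$.

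We prove the following estimates by induction over stages, with $C$ independent of $Q$, $M$ and $R$:

$$
\begin{aligned}
\sigma_k-\sigma_{k-1}&\ge(Q_k-C)/a &&(k\ge1),\\
Q_k&\ge Q-C &&(1\le k<K),\\
Q_k&\ge b(\sigma_{k-1}-\sigma_{k-K})-C &&(k\ge K).
\end{aligned}\tag{10}
$$

As far as they have been established, they give $Q_k\ge\omega\min_{k-K<j<k}Q_j-C_1$ for $k\ge K$. If $\omega>1$, iterate this for $Q_k-C_1/(\omega-1)$. If $\omega=1$, it gives $Q_k\ge Q-C-C_1k$. In both cases, for large $Q_*$,

$$
Q_k\ge\tfrac12Q\,\omega^{\lfloor(k-1)/(K-1)\rfloor}\qquad(k\le M). \tag{11}
$$

Suppose stage $k$ starts in $S_k$ with $z_k\le\vartheta\ell_k$, as stage $0$ does.

*Until $\sigma_k$.* By (R2), parked coordinates remain in their intervals. By (R1), $z_k$ increases without passing $\ell_k$. Put $v=\min\{\kappa,(1-e^{-a})/2\}\,\ell_k$.

By (7), the steps of this stage with $\lambda\gamma<v$ come first. They are clipped, so their lengths form a geometric sequence with sum at most $v/(1-e^{-a})\le\ell_k/2$. Hence $\lambda\gamma\ge v$ at time $\sigma_k$. For $k\ge1$, this EMA was at most $e^{-Q_k}\ell_k$ at time $\sigma_{k-1}$. Now (3) gives the first line of (10).

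If $k+1<K$, the coordinate $z_{k+1}$ has had zero force so far, which gives the second line for $Q_{k+1}$. Otherwise the third line for $Q_{k+1}$ comes from stage $k+1-K$, as shown below. In either case (11) holds for $Q_{k+1}$.

*From $\sigma_k$ to $t_k$.* While the run stays in $S_k$, each step advances $z_k$ by at least $v$, so there are at most $C$ such steps. Any step multiplies $\gamma+|z_{k+1}|$ by at most $2\lambda$. By (11), this quantity stays below $\vartheta\ell_{k+1}$ if $Q_*$ is large. Thus the run stays in $S_k$ until $t_k\le\sigma_k+C$.

At time $t_k$ we have $z_{k+K}=z_k-\ell_k\in[-\vartheta\ell_k,0]$. So stage $k+1$ starts as required.

*After $t_k$.* At time $t_k$, the EMA of $z_k$ lies in $[v/\lambda,3\ell_k]$. For the upper bound, note that the forces were at most $2\ell_k$ during the stage. For $k\ge1$ the EMA began the stage below $\ell_k$, and for $k=0$ we use $\Gamma\beta^{\sigma_0}\le\ell_0$.

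The same coordinate, now named $z_{k+K}$, is parked until $\sigma_{k+K-1}$. Part 3 of Lemma A.1 gives $Q_{k+K}\ge b(\sigma_{k+K-1}-t_k)-C$. Since $t_k\le\sigma_k+C$, this is the third line of (10).

The induction is complete. The lemma follows from (11) and the first line of (10). ∎

We now construct two relays. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. Fix also a smooth $\psi$, supported in $[-2,2]$, with $\psi(x)=x$ on $[-1,1]$.

**The middle cases of Theorem 1.** Take $\rho=1$, a large constant $\ell$, and $\vartheta=1/(\mu\ell)$. Define $\Phi_0$ and $\Phi$ by $\Phi_0(0)=\Phi(0)=0$ and

$$
\Phi_0'(x)=\big(\min\{1,\mu(\ell-x)\}\big)_+,\qquad
\Phi'(x)=\big(\min\{1+x/\ell,\,1,\,\mu(\ell-x)\}\big)_+ .
$$

Then $|\Phi|\le\ell$. Set

$$
F=-\Phi_0(z_0)-\sum_{k=1}^M\Psi(z_{k-1}/\ell)\,\Phi(z_k).
$$

The gradient of $F$ is continuous and piecewise smooth. For each coordinate, at most one shift $z_k$ lies in $(\ell-1/\mu,\ell)$, and it contributes a diagonal Hessian entry in $[0,\mu]$. All other Hessian contributions are $O(1/\ell)$, and only $O(K)$ of them are nonzero at any point. So $F$ is $\eta L$-smooth for large $\ell$, uniformly in $M$.

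On $S_k$, the switch $\Psi(z_j/\ell)$ equals $1$ for $j<k$ and $0$ for $j>k$, with zero derivative. The switch with $j=k$ also vanishes when $z_k\le0.9\ell$. A parked $z_j$ therefore feels only term $j-K$, or nothing if $j<K$. This gives (R2).

The force on $z_k$ has three parts. Its own term contributes $1-O(1/\ell)$. Term $k-K$, if present, contributes a number in $[0,1]$. Term $k+1$ contributes $O(1/\ell)$, because $|z_{k+1}|\le1/\mu$. The total lies in $[1/2,3]$, and it equals $1$ when $z_k\ge0.95\ell$. Since $\ell-z_k>1$ on $S_k$, (R1) holds with $\kappa=1/(2\ell)$.

Rescale by $u=4\epsilon$, so that the original gradient norm is at least $2\epsilon$ on each $S_k$. The initial gap of $F$ is at most $R+(M+1)\ell$, and it must not exceed $N/16$.

Take $R=N/32$. Then $\sigma_0\ge R/3$ and $\Gamma=O(\sqrt N)$, so we may take $Q=c_1N$ for some $c_1>0$. Choose $M=\lfloor c_2N\rfloor$, with $c_2>0$ small enough for the gap constraint and for $Q\ge Q_*M$. Lemma A.2 gives

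$$
\mathcal T_K(\epsilon)\ge\sigma_{M-1}\ge
\begin{cases}cN^2,&K=\Lambda,\\ e^{cN},&K>\Lambda.\end{cases}
$$

This proves both lower bounds. ∎

**Proof of Theorem 3(b).** Take $\ell=1$, $R=0$, $\vartheta=0.05$ and a small $\rho\le1/5$. Set

$$
F=\frac\mu2\sum_{j=0}^{K-1}z_j^2-\mu z_0-\mu\sum_{k\ge1}\ell_k\ell_{k-1}\,\Psi\Big(\frac{z_{k-1}}{\ell_{k-1}}\Big)\,\psi\Big(\frac{z_k}{\ell_{k-1}}\Big).
$$

The series and its gradient converge uniformly. The Hessian of term $k$ is $O(\rho)$. It vanishes unless $z_{k-1}/\ell_{k-1}\in(0.9,0.95)$ or $|z_k|/\ell_{k-1}\in(1,2)$.

Each condition holds for at most one $k$ in each residue class modulo $K$. The first makes all later shifts of $z_{k-1}$ negative. The second gives $|z_{k'}|\ge\ell_{k-1}-2\ell_k>2\ell_{k'-1}$ for all later $k'$ in the class. Every partial sum of $F$ therefore has Hessian $\mu I+O(\rho)$. Choose $\mu$ close to $\eta L$ and then $\rho$ small. Then $F$ is $\eta L$-smooth and $\eta L'$-strongly convex.

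On $S_k$ we have $|z_j|\le2\ell_j\le\ell_{j-1}$ for $1\le j\le k$. Term $j$ thus exerts the constant force $\mu\ell_j$ on $z_j$. These forces, together with the term $-\mu z_0$, shift the centers of the quadratic and give (R2).

The force on $z_k$ is $\mu(\ell_k-z_k)+O(\rho\ell_k)$, where $0.05\ell_k<\ell_k-z_k\le1.05\ell_k$. Since $\mu<1$, (R1) holds for small $\rho$. So $F$ is a relay of infinite length.

Rescale by a $u$ so large that $\Gamma\le e^{-Q_*}$. By Lemma A.2, the run at time $t$ lies in some $S_k$ with $k\le C\log(t+2)$. Hence $\|\nabla F\|\ge\kappa\rho^k\ge c(t+1)^{-C}$. The claim follows from $E_t\ge\|g_t\|^2/(2L)$. ∎

### A.4. Proof of Theorem 2

Put $J=K-1>\Lambda$. The scalar tensors are a clock $x$ and $y_1,\dots,y_J$. Fix a small $\zeta>0$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\zeta,\zeta+1/J]$ and vanishes outside $(0,2\zeta+1/J)$. For a large integer $X$, define

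$$
B_j(x)=\sum_{k\ge X}\chi\Big(x-k-\frac{j-1}{J}\Big).
$$

All $B_j$ vanish for $x\le X$, and $\max_jB_j(x)=1$ for $x\ge X+1$. A *lap* is the set of steps during which $x$ lies in one interval $[k,k+1)$. Both parts use the inequality

$$
\frac aJ-\Big(1-\frac1J\Big)b=-b\Big(1-\frac\Lambda J\Big)<0. \tag{12}
$$

**Part (a).** Both optimizers act coordinatewise. We first prescribe the gradients, and then construct a function that has these gradients along the resulting run.

Choose $q\in((1-\alpha)/2,\,1-\alpha)$, put $\nu=q+\alpha$, and choose $p\in(\nu,1)$. For use in Theorem 4, we allow a floor $0\le\varphi_t\le Ce^{-t^p}$.

*The clock.* Feed it the gradient $-\delta_t$, where $\delta_t=(t+\tau)^{-q}$. For large $\tau\ge1$, it is never clipped, by (7). Its increments $s_t=x_{t+1}-x_t$ satisfy

$$
c(t+1)^{-\alpha}\delta_t\le s_t\le C(t+1)^{-\alpha}\delta_t,\qquad s_t\sim c't^{-\nu},
$$

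with $c,C$ independent of $\tau$. This is immediate for GD. For Adam, the corrected first moment is a weighted average that gives $-\delta_{t-r}$ weight at most $\beta_1^r$, and $1\le\delta_{t-r}/\delta_t\le1+r$. The corrected second moment is at most $1$ and tends to zero. The bounds follow, and the asymptotic relation follows by dominated convergence.

Consequently $(\delta_t-\delta_{t+1})/s_t\le C\tau^{\alpha-1}$. Since $2q+\alpha>1$, we also have $\sum_t\delta_ts_t\to0$ as $\tau\to\infty$. Fix $\tau$ so that these two quantities are at most $L/4$ and $\Delta/4$, respectively. Note that $x_t\to\infty$.

*The other tensors.* Feed $y_j$ the gradient $AB_j(x_t)$, where $0<A\le1$. Put $\xi_t=a$ if $x_t\in(j-1)/J+[0,2\zeta+1/J]+\mathbb Z$, and $\xi_t=-b$ otherwise. Then
$$\gamma_{t+1,j}\le\max\{\varphi_{t+1},e^{\xi_t}\gamma_{t,j}\}.$$

A lap starting at time $t$ has $\Theta(t^\nu)=o(t)$ steps, so the speed is constant over it up to a factor $1+o(1)$. The fraction of its steps with $\xi=a$ therefore tends to $1/J+2\zeta$. By (12), for small $\zeta$ the average of $\xi$ over every sufficiently late lap is at most $-c$. Allowing for the early laps and two incomplete ones,
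$$\sum_{v=r}^{t-1}\xi_v\le-c(t-r)+C(1+t)^\nu\qquad(0\le r\le t).$$
Since $r^p+c(t-r)\ge t^p-C$ and $p>\nu$, we obtain

$$
\gamma_{t,j}\le C\max_{0\le r\le t}\exp\big(-r^p-c(t-r)+C(1+t)^\nu\big)\le Ce^{-t^p/2}.
$$

The increment of $y_j$ is at most $C\sum_{r\le t}\beta_1^r\gamma_{t-r,j}$ in absolute value, with $\beta_1=0$ for GD. Hence $y_t$ has a limit $y_\infty$, and $\|y_t-y_\infty\|\le C(1+t)^{-2}$ uniformly in $A$ and $X$.

*The function.* Put $e_t=A\sum_jB_j'(x_t)(y_{t,j}-y_{\infty,j})$. Let $U'$ interpolate the values $U'(x_t)=-\delta_t-e_t$ linearly, and be constant to the left of $x_0=0$. Define

$$
f(x,y)=U(x)+A\sum_jB_j(x)\,\psi(y_j-y_{\infty,j}).
$$

For large $X$, we have $\|y_t-y_\infty\|\le1$ whenever $x_t>X$. So $f$ has the prescribed gradients at all iterates. By induction, the run on $f$ is the prescribed run.

The error $e_t$ is $O((1+t)^{-2})$ and vanishes while $x_t\le X$. Thus both $\sup_t(|e_t|+|e_{t+1}|)/s_t$ and $\sum_t(|e_t|+|e_{t+1}|)s_t$ tend to zero as $X\to\infty$. For large $X$, the function $U'$ is therefore $L/2$-Lipschitz, is negative on $(-\infty,0]$, and has $\int_0^\infty|U'|\le\Delta/2$.

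The second term of $f$ and its first two derivatives are uniformly $O(A)$. For small $A$, the function $f$ has all the required properties. Finally, $\|g_t\|\ge\delta_t>0$ for every $t$, and $\|g_t\|\ge A$ once $x_t\ge X+1$. ∎

**Part (b).** Rescale to step size one and fix $\mu\in(1-\beta,\eta L)$. Set

$$
F(x,y)=-A\arctan x+\frac\mu2\|y\|^2+A\sum_jB_j(x)\sin y_j. \tag{13}
$$

First choose $\zeta$ small in terms of $K,\lambda,\beta,\mu$. Then choose $A<1$ so small that $F$ is $\eta L$-smooth for every $X$. Finally take $X$ large. The constants below are uniform over the given compact set and independent of $X$. Let $Z_j$ be the potential of Lemma A.1 for $y_j$.

While $x<X$, the clock has force $A/(1+x^2)$ and each $y_j$ has gradient $\mu y_j$. By (7), the clock reaches $X$. This takes at least $cX^3$ steps, so on arrival $Z_j\le-c_1X^3$ by Lemma A.1.

Consecutive clipped steps move the clock by at most $A/(1-e^{-a})$ in total. It is therefore unclipped somewhere in $[X/2,X)$. From then until its arrival, (7) gives $\lambda\gamma\ge A/(1+x^2)$ for its EMA.

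We show by induction that, for a small $c_2\le c_1$, each lap $k\ge X$ starts with

$$
Z_j\le-c_2k^3\ \text{ for all }j,\qquad \lambda\gamma\ge\frac{(1-\zeta)A}{1+x^2}\ \text{ for the clock}.
$$

Suppose this holds for lap $k$. During the next $4k^2/A$ steps, part 1 of Lemma A.1 gives $Z_j\le-c_2k^3+Ck^2\le-k$. Hence $\gamma_j+|y_j|\le e^{-k}$.

Within the lap, the force on the clock is then $A/(1+x^2)+O(e^{-k})$. By (7), its EMA bound persists and its speed is $(1+O(\zeta))A/k^2$. In particular, the lap ends within these steps.

For each $j$, divide $[k,k+1)$ into a bounded number of intervals of three kinds:

- On plateaus, of total length at most $1/J$, the gradient of $y_j$ is $A+O(e^{-k})$ and is clipped.
- Transitions have total length at most $2\zeta$.
- On the remaining intervals, the gradient of $y_j$ is $\mu y_j$.

By Lemma A.1 and (12), the change in $Z_j$ over the lap is at most

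$$
\frac{k^2}{A}\Big(-b\Big(1-\frac\Lambda J\Big)+O(\zeta)\Big)+C\le-c_3k^2,
$$

where $c_3>0$ does not depend on $c_2$. Since $(k+1)^3-k^3\le7k^2$, the choice $c_2=\min\{c_1,c_3/7\}$ closes the induction.

From lap $X+1$ on, some $B_j$ equals $1$ at every step, so $\|\nabla F\|\ge A/2$. ∎

**Remark.** The warm-up of Wang et al. (2025) runs global clipping for finitely many steps and sets each EMA to the smallest clipped norm seen. Start it on (13) from a compact set of points with all $y_j\ne0$. For large $X$, the warm-up does not depend on $X$ and no tensor's gradient vanishes. It ends in a compact set of states with positive EMAs, so part (b) applies.

### A.5. Proof of Theorem 3(a)

Rescale so that $\eta=1$ and $f$ is $1$-smooth and $\mu$-strongly convex, with $\min f=0$. We may assume $E_t>0$ for all $t$.

**Linear rate.** Let $K<\Lambda$ and $u_t=\sqrt{2\mu E_t/K}$. By strong convexity, some tensor has $\|g_{t,i}\|\ge u_t$. Use the debts $\log_+(u_t/\gamma_{t,i})$.

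Since $u_t$ is nonincreasing, the argument of A.2 shows that their sum falls by at least $b(\Lambda-K)$ when $w_t<u_t^2$. At any other step it rises by at most $Kb$, and (6) gives $E_{t+1}\le(1-\mu/K)E_t$. The sum is nonnegative, so at least $(1-K/\Lambda)t-C$ of the first $t$ steps are of the second kind. This proves linear convergence.

**Polynomial rate.** Let $K$ be arbitrary. Gradients are bounded along the run, and $\gamma_{s,i}\ge\beta^s\gamma_{0,i}$. By (3), there is $C_0$ such that every tensor is unclipped at some step of each window $[s,C_0(s+1)]$.

It suffices to show that each window reduces $E:=E_s$ by a fixed factor. Let $W$ be its work and let $\tau\in(0,1)$ be a small constant. If $W\ge\tau^2E$, the reduction follows from (6).

Otherwise, an unclipped tensor has gradient norm at most $\tau\sqrt E$. Let $t_i$ be the first time in the window at which $\|g_{t,i}\|\le\tau\sqrt E$, and order the tensors so that $t_1\le\dots\le t_K$. Between $s$ and $t_i$, tensor $i$ travels at most $W/(\tau\sqrt E)\le\tau\sqrt E$.

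Let $P_j(\theta)$ be the minimum of $f$ over the first $j$ tensors with the others fixed, and put $G_j=f-P_j$. Since $\|\nabla f\|^2\le2f$, the function $\sqrt f$ is $1$-Lipschitz. So $\sqrt{P_j}$ is $1$-Lipschitz in the remaining tensors. In the window, $P_j\le E$ and $f$ is nonincreasing, which gives

$$
G_j(\theta_{t_{j+1}})\le G_j(\theta_{t_j})+2\sqrt K\,\tau E\qquad(1\le j<K).
$$

Strong convexity and smoothness give, for $0\le j<K$,

$$
G_{j+1}(\theta_{t_{j+1}})\le\frac1{2\mu}\sum_{i\le j+1}\|g_{t_{j+1},i}\|^2\le\frac{2G_j(\theta_{t_{j+1}})+\tau^2E}{2\mu}.
$$

Starting from $G_0=0$, we obtain $E_{t_K}=G_K(\theta_{t_K})\le C(K,\mu)\,\tau E$. This is at most $E/2$ for small $\tau$. ∎

### A.6. Proof of Theorem 4

Consider a window of $n=n_s$ steps starting at a time $s<T$, and let $W$ be its work. A tensor that is clipped in each of the first $n-1$ steps reaches an EMA of at least $\varphi_se^{a(n-1)}\ge\epsilon$. So every tensor $i$ has a step $t_i$ in the window with
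$$\|\hat g_{t_i,i}\|\ge\min\{\|g_{t_i,i}\|,\epsilon\}.$$

Suppose $W<\epsilon^2$. Then $\hat g_{t_i,i}=g_{t_i,i}$ for every $i$, and so $\sum_i\|g_{t_i,i}\|^2\le W$. Minkowski's inequality, (6) and Cauchy–Schwarz give

$$
\epsilon<\|g_s\|\le\sqrt W+\sum_{t=s}^{s+n-1}\|g_{t+1}-g_t\|\le\sqrt W+\sqrt{nW}.
$$

Hence $W\ge\epsilon^2/(4n_s)$, and this bound also holds when $W\ge\epsilon^2$.

Since $n_t$ is nondecreasing, $W$ is at least $\epsilon^2/4$ times the sum of $n_t^{-2}$ over the window. Cover $[0,T)$ by consecutive windows. Their total work is at most $2\Delta/\eta$, which proves (5).

For $\varphi_t=\varphi_0/(t+1)$, we have $n_t=O(\log(t+2))$, which gives $T=O(N\log^2N)$. For $\varphi_t=\varphi_0e^{-t^p}$ with $p\le1/2$, the series $\sum_tn_t^{-2}$ diverges, so $T$ is bounded for every $\epsilon>0$.

For $p>1/2$, choose $1/2<q<p'<\min\{p,1\}$. The floor is at most $\varphi_0e^{-t^{p'}}$, so the proof of Theorem 2(a) applies with $\alpha=0$ and with $p'$ in place of $p$. ∎
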